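# What Reinforcement Learning After Next-Token Prediction Can Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reasoning models are trained by next-token prediction followed by reinforcement learning (RL) on the correctness of final answers. It is debated whether the second stage can do more than amplify behavior acquired in the first. We determine the computational power of this recipe for linear autoregressive models trained with small steps. After pre-training on a suitable corpus that carries no information about the target, REINFORCE on fresh prompts learns in polynomial time exactly the classes that are efficiently learnable with statistical queries. An analogous statement holds for arbitrary verifiers. If RL revisits a fixed pool of prompts, it learns exactly the efficiently PAC learnable classes. The limitation on fresh prompts holds for every base model, with exact arithmetic and no added noise. We also give an explicit class that the recipe learns in polynomial time while next-token prediction needs exponentially many steps, whatever features it uses and however the correct answers are expanded into chains of thought. No complexity assumptions are used.

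## 1 Introduction

Language models that solve mathematical and programming problems are built in two stages. A model is first fit to a corpus by next-token prediction. It is then trained by RL: it samples a response, a verifier checks the final answer, and accepted responses are reinforced (Zelikman et al., 2022; DeepSeek-AI, 2025). What the second stage contributes is disputed. Experiments suggest that it mostly raises the probability of solutions that the base model could already sample (Yue et al., 2025). In the worst case, it needs exponentially many rewards to improve substantially on the base model (Mousavi-Hosseini and Erdogdu, 2026).

Tsilivis et al. (2025) explained one way in which RL helps. Their corpus mixes short answers to a parity problem with rare worked solutions. A linear autoregressive model learns from the worked solutions during pre-training, and RL makes it use them more often. In that account the target has already been learned when RL begins. They leave open other hard functions, and targets that differ between the two stages.

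We remove the worked solutions altogether and ask:

1. Can RL learn something that next-token prediction cannot learn from the same information?
2. Which tasks can RL learn when pre-training carries no information about the target?
3. Which tasks stay out of reach for every such base model?

We answer all three questions for linear autoregressive models trained with small steps (Section 2). In Section 3 we prove that:

- **(a)** Next-token prediction can be exponentially slower than RL. This holds even if an annotator of unlimited computing power, shown each correct answer, writes the chains of thought (Theorem 1).
- **(b)** The recipe can match any efficient algorithm that works by estimating the expected rewards of policies of its choice (Theorem 2). The model reads raw tokens, all of its weights are trained, and the only feedback is the correctness of the final answer.
- **(c)** Conversely, RL from any base model can be simulated by such an algorithm (Theorem 3).

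For binary classification this gives the following picture. Key chains are defined in Section 3.

| Training on the target task | Power in polynomial time | Key chains | Unknown parities |
|---|---|---|---|
| Next-token prediction, fresh prompts | strictly below statistical queries | no | no |
| RL, fresh prompts | exactly statistical queries | yes | no |
| RL, repeated prompts | exactly PAC learning | yes | yes |

We are not aware of an earlier exact characterization of what RL with verifiable rewards can learn efficiently. Section 4 discusses the closest work and the ideas we borrow. All proofs are in Appendix A.

## 2 Setup: Learning from Final Answers Alone

**Notation.** We write $[n]=\{1,\dots,n\}$, $\sigma(u)=1/(1+e^{-u})$ and $\chi_s(u)=(-1)^{\langle s,u\rangle}$. Unmarked norms are Euclidean. A vector in $\{0,1\}^M$ is identified with a subset of $[M]$.

**Tasks.** A *task* consists of a distribution over prompts $x\in\{0,1\}^d$ and a verifier. Given a prompt and an answer, the verifier returns a reward $r\in\{0,1\}$, possibly at random. An answer is either a string of a fixed polynomial length or the malformed answer $\bot$, which is never rewarded.

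A *policy* $h$ is a randomized map from prompts to answers, and its *value* $V(h)$ is its expected reward. In a *labeled* task, each prompt comes with a binary label and the verifier checks that the answer equals it. The value is then the accuracy.

**Models.** A linear autoregressive model with weights $w\in\mathbb R^D$ generates $y\in\{0,1\}^L$ by
$$\pi_w(y_t=1\mid x,y_{<t})=\sigma(\langle w,\phi_t\rangle),\qquad \phi_t=\phi_t(x,y_{<t}).$$
The response ends with a flag and an answer string, and flag $0$ means $\bot$. The *size* of the model is any number $S\ge2$ that bounds $d$, $L$, $D$ and $\sum_t\|\phi_t\|$. The score
$$g_w(x,y)=\nabla_w\log\pi_w(y\mid x)=\sum_t\big(y_t-\sigma(\langle w,\phi_t\rangle)\big)\phi_t$$
has norm at most $S$, so $V(\pi_w)$ is $S$-Lipschitz in $w$. The loss $-\log\pi_w(y\mid x)$ is convex, with $S^2$-Lipschitz gradient.

Our lower bounds allow arbitrary features, such as those of a frozen transformer. Our upper bounds use the *plain* model, in which position $t$ has its own weight vector and its logit is linear in $(1,x,y_{<t})$.

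**Pre-training.** A step of next-token prediction is
$$w_{n+1}=w_n+\eta\,g_{w_n}(x_n,y_n).\tag{1}$$
In pre-training, the pairs $(x_n,y_n)$ are drawn independently from a corpus distribution. Training starts at zero and returns the average iterate. A corpus is *task-independent* if it is produced by a polynomial-time sampler that has a random seed and no access to the task.

**Fine-tuning.** Update (1) can also be run on a labeled task. An *annotator* sees the step number, a fresh prompt and its label. It either discards the example or writes a response of its choice. It has unlimited computing power but no other information about the target. This covers short answers, rationales written by a frozen model that is shown the answer, and rejection sampling from the base model.

**Post-training.** RL draws a fresh prompt $x_n$, samples $y_n\sim\pi_{w_n}(\cdot\mid x_n)$, receives the reward $r_n$ of the final answer, and sets
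$$w_{n+1}=w_n+\eta\,r_n\,g_{w_n}(x_n,y_n).\tag{2}$$
This is REINFORCE (Williams, 1992), or an online version of STaR (Zelikman et al., 2022). A run of $N$ steps has *small steps* if
$$\eta\le\frac{1}{64S^6\sqrt N}.\tag{3}$$
Up to a polynomial in $S$, this is the usual step size for stochastic gradient descent. It places no bound on the total training time $\eta N$.

**Reward queries.** A *reward-query algorithm* $\mathcal A$ with tolerance $\tau$ adaptively submits policies to an oracle and finally outputs a policy. The oracle is *valid* if each reply is within $\tau$ of the policy's value. For a given task, $\mathrm{val}(\mathcal A)$ is the infimum, over valid oracles, of the expected value of the output. The algorithm is *efficient* if its policies are randomized circuits and its running time and $1/\tau$ are polynomial.

On labeled tasks, reward queries are equivalent to statistical queries (Kearns, 1998). Indeed, $V(h)$ is the mean of $(x,a)\mapsto\mathbb P[h(x)=a]$. Conversely, the mean of a query $\varphi(x,a)\in[0,1]$ is twice the value of the policy that draws a uniform bit $a$, submits it with probability $\varphi(x,a)$, and otherwise submits $\bot$.

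## 3 Theory

Updates (1) and (2) differ in who writes the response. Our first result shows that this difference can be worth an exponential factor.

**Key chains.** Let $d\ge2$ be a power of two and $Q=d^2$. The target is specified by keys $s_1,\dots,s_Q\in\{0,1\}^d$, and we set $s_0=0$. A prompt has $O(d)$ bits. It is a uniformly random tuple $x=(i,j,u,v,v')$ with $i\in[Q]$, $j\in[d]$ and $u,v,v'\in\{0,1\}^d$. Its label is
$$f_s(x)=s_i[j]+\langle s_{i-1},u\rangle+\langle s_Q,v\rangle\langle s_Q,v'\rangle\pmod 2.$$
A learner that knows $s_{i-1}$ can read $s_i$ from the prompts at level $i$. The last term acts as label noise until the final key is found.

**Theorem 1 (Separation).** *The following hold for key chains.*

1. ***Next-token prediction fails.*** *Fix any model, initial weights and annotator, and draw the keys uniformly. After $N$ small steps of fine-tuning,*
$$\mathbb E\,V(\pi_{w_N})\le\frac12+\frac1d+N\left(\frac34\right)^{d/2}.$$
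2. ***Reinforcement learning succeeds.*** *For every $\varepsilon\in(0,1)$ there are a plain model of polynomial size and a task-independent corpus with the following property. For all keys, $\mathrm{poly}(d,1/\varepsilon)$ steps of pre-training and $\mathrm{poly}(d,1/\varepsilon)$ small steps of RL give, with probability at least $1-\varepsilon$, a model of value at least $1-\varepsilon$ whose greedy answer is $f_s(x)$ on every prompt.*

The failure in part 1 is not caused by limited capacity or by a poor starting point, since it applies to the very base model that succeeds in part 2. The cause is limited adaptivity. Under label noise, the whole trajectory of a convex training procedure can be approximated with logarithmically many rounds of statistical queries, and each round uncovers only one key. In RL, the model uses the keys it has found when it writes its next training example.

The next result shows how far this adaptivity goes.

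**Theorem 2 (Universality of post-training).** *Let $\mathcal A$ be a reward-query algorithm with running time at most $m\ge d$ and tolerance at least $1/m$, and let $\varepsilon\in(0,1)$. There are a plain model, a task-independent corpus, and numbers $T,\eta_0>0$, with the model size, the number of pre-training steps, $T$ and $1/\eta_0$ all at most $\mathrm{poly}(m,1/\varepsilon)$, such that the following hold. Fix any task and any $\eta\le\eta_0$, pre-train, and run $N=\lceil T/\eta\rceil$ steps of RL.*

1. ***Value.*** $\mathbb E\,V(\pi_{w_N})\ge\mathrm{val}(\mathcal A)-\varepsilon$.
2. ***Agreement on every prompt.*** *For labeled tasks, the corpus can be chosen so that more is true. There is a run of $\mathcal A$ against a valid oracle, with output $h$, such that with probability at least $1-\varepsilon$ the model's answer on every prompt is within total variation $\varepsilon$ of that of $h$. If $h$ is deterministic, greedy decoding returns $h(x)$.*

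*Both statements remain true if $r_n$ in (2) is replaced by $r_n-b_n$, for any baseline $b_n\in[0,1]$ determined by $x_n$ and the past.*

In the construction, each response states a *plan* and then executes it. The plan records the outcomes of comparisons between policies. Occasionally the model tries one of the two policies in a comparison, favoring the one that its plan votes for. Correct votes earn slightly more reward, and completing one comparison opens the next. Gradient ascent therefore writes the transcript of $\mathcal A$ into the plan. Pre-training only teaches the model to execute plans.

**Remark 1.** One corpus can serve all algorithms. Apply Theorem 2 to the algorithm that runs each of the first $m$ programs for $m$ steps, with every accuracy parameter $1/2,\dots,1/m$, and keeps the output with the best reported value. It loses at most $2/m$ against any of these programs that needs no more time or precision. The resulting corpus depends only on $m$, $\varepsilon$ and the lengths of prompts and answers.

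**Remark 2.** RL here goes far beyond what the base model can sample. Extend the key-chain task so that half of the prompts ask for $s_Q$. A base model chosen without knowledge of the keys has expected pass@$k$ at most $k2^{-d}$ on these prompts. Two reward queries per bit recover all the keys, so Theorem 2 raises pass@$1$ to $1-\varepsilon$ in polynomial time.

We now turn to the converse. A reward-query algorithm sees only approximate averages, while update (2) uses individual examples with infinite precision. In supervised learning this difference matters: SGD on a suitable network can run Gaussian elimination (Abbe and Sandon, 2020). In our setting it does not.

**Theorem 3 (Limits of post-training).** *Fix any model, any initial weights, $\varepsilon\in(0,1)$, and $\eta,N$ satisfying (3).*

1. ***Few queries.*** *There is a reward-query algorithm, making at most $32N^2/\varepsilon$ queries of tolerance $\varepsilon/(16N)$, whose output $\pi_{\hat w}$ satisfies*
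$$\big|\mathbb E\,V(\pi_{\hat w})-\mathbb E\,V(\pi_{w_N})\big|\le\varepsilon$$
*for every task and every valid oracle.*
2. ***Efficient simulation.*** *Suppose also that $N(32S^5\eta\sqrt N)^3\le\varepsilon/16$ and that the features are efficiently computable. Then the same guarantee is achieved with running time and inverse tolerance $\mathrm{poly}(S,N,1/\varepsilon)$.*

The proof has two steps. First, the model observes its own weights only by sampling tokens, and once the tokens are fixed, each update is non-expansive. This makes the expected final value an analytic function of the current weights, on a scale much larger than one step. Second, such a function is sensitive only to the low-order moments of a step, and reward queries can estimate those moments.

**Remark 3.** For labeled tasks, Theorem 3 still holds, with half the tolerance, if any predetermined set of the steps are fine-tuning steps. Part 2 then requires an efficient annotator.

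Theorems 2 and 3 combine into the characterization. Consider a family of tasks, each with a benchmark value $v^\star$. A method *learns* the family if, for every $\varepsilon$, it reaches expected value $v^\star-\varepsilon$ on every task. We say that RL does so *stably* if there are $T$ and $1/\eta_0$, both at most $\mathrm{poly}(d,1/\varepsilon)$, such that $\lceil T/\eta\rceil$ steps succeed for every $\eta\le\eta_0$. In other words, success survives lowering the step size and training proportionally longer.

**Corollary 1 (Fresh prompts).** *The following are equivalent.*

1. *An efficient reward-query algorithm learns the family. For labeled tasks, this is efficient statistical query learnability.*
2. *RL stably learns the family from a plain model pre-trained in polynomial time on some task-independent corpus.*
3. *RL stably learns the family from some base model that is constructed in polynomial time without access to the task.*

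In practice RL often makes many passes over one set of problems. This changes its power.

**Corollary 2 (Repeated prompts).** *A class of Boolean functions is efficiently PAC learnable if and only if it is learned in polynomial time by pre-training on some task-independent corpus, followed by small-step RL that draws its prompts repeatedly from a polynomial-size i.i.d. pool.*

**Corollary 3 (Parities).** *Let the label of a uniform $x\in\{0,1\}^d$ be $\langle s,x\rangle\bmod2$, with $s$ uniform. From any base model independent of $s$, any $N$ small steps of fine-tuning and RL on fresh prompts, in a fixed order, give expected accuracy at most $\frac12+O(N2^{-d/4})$. With repeated prompts, the recipe learns every parity in polynomial time.*

Thus, for an unknown parity and fresh prompts, some side information such as the worked solutions of Tsilivis et al. is necessary.

## 4 Discussion

We identified the tasks that next-token prediction followed by RL can learn from final answers alone. This answers, for linear autoregressive models, a computational version of the question of when verifiable rewards suffice and when richer supervision is needed (Maleki et al., 2026).

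The results have limits. The corpora in our upper bounds are designed, and the polynomials are large. We show what the recipe is capable of, and make no claim that natural text produces such base models. The lower bounds concern sampled responses, fixed features and small steps. Theorem 3 does not cover negative advantages, for which the update can be expansive.

**Learning beyond the base model.** Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) prove worst-case barriers in terms of the base model's coverage. Our characterization treats each family of tasks separately. Huang et al. (2026) and Ran-Milo et al. (2026) analyze transformers that pass from easy to hard instances of particular tasks. Barzilai et al. (2026) prove convergence when correct steps have a uniform advantage under a given base model. The ladder condition of Appendix A.3 is related to theirs, but requires a strict advantage only once the earlier steps are in place. Le (2026) proposes a PAC-style theory of post-training.

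**Emulation and evolvability.** Malach (2024) and Joshi et al. (2025) showed that autoregressive models learn any efficient computation when they are given its chains of thought. We use Malach's simulation of gates by tokens.

The closest precedents for Theorem 2 are Abbe and Sandon (2020) and Abbe et al. (2021), who emulate PAC and statistical query learners by supervised gradient descent on designed networks. The sample extraction in Corollary 2 follows the latter paper. Here the architecture is fixed, the initialization is learned, and no gradient passes through the chain of thought. The idea of recording query answers in a string that is rewarded for growing comes from Feldman's (2008) work on Valiant's (2009) model of evolution.

**Lower bounds without added noise.** Reductions from gradient methods to statistical queries usually assume noisy or rounded gradients. Barzilai and Shamir (2026) discuss this gap and prove direct lower bounds for multi-index models. Theorem 3 gives a general reduction for unmodified REINFORCE. It combines Lindeberg's replacement method with the non-expansiveness used by Hardt et al. (2016).

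**Adaptivity as the advantage of RL.** Key chains extend the masked parities of Kasiviswanathan et al. (2011) to many levels. The contraction behind Theorem 1 adapts the analysis of relatively smooth optimization (Lu et al., 2018) from minimizers to whole trajectories. Long and Servedio (2010) found a different failure of convex losses under label noise.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- D. Barzilai, Y. Wolf, R. Basri. When is compositional reasoning learnable from verifiable rewards? arXiv:2602.07992, 2026.
- DeepSeek-AI. DeepSeek-R1. arXiv:2501.12948, 2025.
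- V. Feldman. Evolvability from learning algorithms. STOC, 2008.
- D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
- Y. Huang et al. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.
- N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT, 2025.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- N. H. Le. A PAC theory of post-training. arXiv:2612.02327, 2026.
- P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.
- H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.
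- E. Malach. Auto-regressive next-token predictors are universal learners. ICML, 2024.
- A. Maleki et al. High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076, 2026.
- A. Mousavi-Hosseini, M. Erdogdu. Post-training with policy gradients: optimality and the base model barrier. arXiv:2603.06957, 2026.
- Y. Ran-Milo, Y. Alexander, S. Mendel, N. Cohen. Outcome-based RL provably leads transformers to reason, but only with the right data. arXiv:2601.15158, 2026.
- S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- N. Tsilivis, E. Malach, K. Ullrich, J. Kempe. How reinforcement learning after next-token prediction facilitates learning. arXiv:2510.11495, 2025.
- L. Valiant. Evolvability. J. ACM, 2009.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.
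- Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? NeurIPS, 2025.
- E. Zelikman, Y. Wu, J. Mu, N. Goodman. STaR: bootstrapping reasoning with reasoning. NeurIPS, 2022.

## A Proofs

### A.1 Preliminaries

We use three standard facts.

**(F1)** If $f$ is convex with $S^2$-Lipschitz gradient and $\eta\le1/S^2$, then $w\mapsto w-\eta\nabla f(w)$ is non-expansive.

**(F2)** (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8.) Let $f$ be convex with minimizer $w^\star$. Run $n$ steps of SGD from zero, with unbiased gradients of norm at most $S$ and step size $\|w^\star\|/(S\sqrt n)$. The average iterate $\bar w$ satisfies $\mathbb Ef(\bar w)-f(w^\star)\le S\|w^\star\|/\sqrt n$.

**(F3)** Let $\Delta$ be a vector-valued function on a Boolean cube, with norm at most $S$ everywhere. Draw a frequency uniformly from a set of $2^d$ frequencies, independently of $\Delta$. By Parseval's identity, the Fourier coefficient of $\Delta$ at that frequency has expected norm at most $S2^{-d/2}$.

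Training is analyzed in real arithmetic. All updates are Lipschitz, so polynomially many bits of precision simulate a run of polynomial length with negligible error.

### A.2 Why does next-token prediction stall?

We prove Theorem 1(1). Let $\ell_n(w;x,a)$ be the mean of $-\log\pi_w(y\mid x)$ over the response written at step $n$ for prompt $x$ and label $a$. A discarded example counts as zero. Put $T=\eta N$. At time $t\in[0,T)$ we use $n=\lfloor t/\eta\rfloor$, and we suppress this index.

For a function $e$ from prompts to $[-1,1]$, define
$$\mathcal L_e(w)=\mathbb E_x\Big[\tfrac{1+e(x)}2\,\ell(w;x,0)+\tfrac{1-e(x)}2\,\ell(w;x,1)\Big].$$
This function is convex. Its gradient is $S^2$-Lipschitz and has norm at most $S$. Moreover,
$$\nabla\mathcal L_e(w)-\nabla\mathcal L_{e'}(w)=\mathbb E_x\big[(e-e')(x)\,\Delta_w(x)\big],\qquad\Delta_w(x)=\tfrac12\big(\nabla\ell(w;x,0)-\nabla\ell(w;x,1)\big).$$

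The true labels correspond to $e^\star=(-1)^{f_s}$. From now on let
$$e(x)=\tfrac12(-1)^{s_i[j]}\chi_{s_{i-1}}(u),\qquad e_m(x)=e(x)\,\mathbf 1\{i\le m\}.$$
Since $(-1)^{ab}=\frac12\big(1+(-1)^a+(-1)^b-(-1)^{a+b}\big)$, we have
$$e^\star-e=e\cdot\big(\chi_{s_Q}(v)+\chi_{s_Q}(v')-\chi_{s_Q}(v)\chi_{s_Q}(v')\big).$$

**Unknown keys are invisible.** Let $m\ge1$, and let $w$ be a function of $s_1,\dots,s_{m-1}$. For each $i>m$, the key $s_{i-1}$ is uniform and independent of $w$. Fixing $(i,j,v,v')$ and applying (F3) in the variable $u$ gives
$$\mathbb E\|\nabla\mathcal L_{-e}(w)-\nabla\mathcal L_{-e_m}(w)\|\le\tfrac12S2^{-d/2}.\tag4$$
If $w$ is independent of $s_Q$, fixing $(i,j,u)$ and applying (F3) three times in $(v,v')$ gives
$$\mathbb E\|\nabla\mathcal L_{e^\star}(w)-\nabla\mathcal L_e(w)\|\le\tfrac32S2^{-d/2}.\tag5$$

**Few keys determine the gradient flow.** Let $\mathcal M=\mathcal L_e+\mathcal L_{-e}$, which does not depend on the keys, and let $\mathcal R=\mathcal L_{-e}$. Because $|e|=\frac12$, both $\mathcal R$ and $\frac34\mathcal M-\mathcal R$ are convex. The Bregman divergences $B_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$ therefore satisfy
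$$0\le B_{\mathcal R}\le\tfrac34B_{\mathcal M}.$$

Define trajectories that all start at $w_0$. Let $z_0$ be constant, and for $m\ge1$ let
$$\dot z=-\nabla\mathcal M(z)+\nabla\mathcal R(z),\qquad\dot z_m=-\nabla\mathcal M(z_m)+\nabla\mathcal L_{-e_m}(z_{m-1}).$$
Then $z$ is the gradient flow of $\mathcal L_e$, and $z_m$ depends only on $s_1,\dots,s_m$. Their speeds are at most $S$ and $3S$, so $\|z_m-z\|\le4ST$.

Expanding the definition of $B_f$ gives
$$\langle z_m-z,\nabla\mathcal M(z_m)-\nabla\mathcal M(z)\rangle=B_{\mathcal M}(z_m,z)+B_{\mathcal M}(z,z_m),$$
$$\langle z_m-z,\nabla\mathcal R(z_{m-1})-\nabla\mathcal R(z)\rangle=B_{\mathcal R}(z_m,z)+B_{\mathcal R}(z,z_{m-1})-B_{\mathcal R}(z_m,z_{m-1}).$$
Subtracting the first identity from the second, we obtain
$$\frac{d}{dt}\frac{\|z_m-z\|^2}2\le-B_{\mathcal M}(z,z_m)+\tfrac34B_{\mathcal M}(z,z_{m-1})+4ST\,\big\|\nabla\mathcal L_{-e_m}(z_{m-1})-\nabla\mathcal L_{-e}(z_{m-1})\big\|.$$

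Let $I_m=\mathbb E\int_0^TB_{\mathcal M}(z,z_m)\,dt$. Integrating and using (4), both $I_m$ and $\sup_t\frac12\mathbb E\|z_m(t)-z(t)\|^2$ are at most
$$\tfrac34I_{m-1}+2S^2T^22^{-d/2}.$$
Also $I_0\le4S^2T^2$, since $\|\nabla\mathcal M\|\le2S$ and $\|z-w_0\|\le ST$. Iterating up to $m=d$ bounds both quantities by $12S^2T^2(3/4)^d$. With $q=(3/4)^{d/2}$, this gives
$$\mathbb E\|z_d(t)-z(t)\|\le5STq\qquad\text{for all }t\le T.\tag6$$

**Fine-tuning follows the flow.** The trajectory $z_d$ is independent of $s_Q$. By (5), (6) and $|e^\star-e|\le\frac32$,
$$\mathbb E\|\nabla\mathcal L_{e^\star}(z(t))-\nabla\mathcal L_e(z(t))\|\le2Sq+8S^3Tq.$$

Let $\bar w_n$ be gradient descent on $\mathcal L_{e^\star}$ from $w_0$. The sampling noise in (1) is centered, with second moment at most $S^2$. So (F1) gives $\mathbb E\|w_N-\bar w_N\|^2\le N\eta^2S^2$.

By (F1) again, each step increases $\|\bar w_n-z(n\eta)\|$ by at most $\eta$ times the gradient mismatch above, plus a discretization error $\eta^2S^3$. Adding (6) and using (3),
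$$S\,\mathbb E\|w_N-z_d(T)\|\le S^2\eta\sqrt N+S^4\eta^2N+(7S^2T+8S^4T^2)\,q\le\frac1{32S^4}+Nq.$$

On levels $d<i<Q$, the bit $s_i[j]$ is independent of $z_d(T)$ and of the rest of the label. The expected accuracy of $\pi_{z_d(T)}$ on these levels is at most $\frac12$, so its expected value is at most $\frac12+\frac{d+1}{2d^2}$. The value is $S$-Lipschitz and $S\ge d$, which proves the claim. ∎

### A.3 Gradient ascent climbs ladders

Let $F:\{0,1\}^M\to[0,1]$. For $p\in[0,1]^M$, let $z$ have independent bits with means $p$, and put
$$\partial_jF(p)=\mathbb E\big[F(z\cup\{j\})-F(z\setminus\{j\})\big].$$

**Definition 1.** An ordered set $G\subseteq[M]$ is a *$\gamma$-ladder* for $F$ if, for every $z\subseteq G$ and $j\notin z$, the difference $F(z\cup\{j\})-F(z)$ is

- at most $0$ if $j\notin G$;
- at least $0$ if $j\in G$;
- at least $\gamma$ if $j\in G$ and $z$ contains all earlier elements of $G$.

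We work in the coordinate $\Psi(\theta)=e^\theta-e^{-\theta}+2\theta$. It is odd and satisfies
$$\Psi'=1/\sigma',\qquad|\Psi''|\le\Psi'\le|\Psi|+4,\qquad\sigma(-|\theta|)\le2/|\Psi(\theta)|.$$
For $\gamma,\varepsilon\in(0,1)$, set
$$H=\frac{100M^2}{\gamma\varepsilon},\quad T_0=\frac{5MH}\gamma,\quad W=H+2T_0+5,\quad\zeta=\frac1{16WT_0},\quad\kappa_0=\frac\varepsilon{128MW^2T_0},$$
and let $\theta^\star=\Psi^{-1}(-H)$.

**Lemma 1.** *Let $G$ be a $\gamma$-ladder for $F$, let $\kappa\le\kappa_0$, and let $T_0\le\kappa N\le2T_0$. Let $\theta^n\in\mathbb R^M$ be an adapted process, with $p^n=\sigma(\theta^n)$, such that for all $j$ and $n$,*
$$|\theta_j^0-\theta^\star|\le\zeta,\qquad|\theta_j^{n+1}-\theta_j^n|\le\kappa,\qquad\big|\mathbb E_n[\theta_j^{n+1}-\theta_j^n]-\kappa\sigma'(\theta_j^n)\,\partial_jF(p^n)\big|\le\kappa\zeta.$$
*Then, with probability at least $1-\varepsilon/16$, we have $|p_j^N-\mathbf 1\{j\in G\}|\le4/H$ for all $j$.*

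*Proof.* Define the errors $E_j^n$ by
$$\Psi(\theta_j^n)=-H+\kappa\sum_{k<n}\partial_jF(p^k)+E_j^n.$$

We first show that they stay within $[-1,1]$. Stop the process when one of them leaves this interval. Before then, $\Psi'(\theta_j^n)\le W$. Initially $|E_j^0|\le eW\zeta\le\frac14$.

By Taylor's theorem, a step changes $\Psi(\theta_j)$ by $\Psi'(\theta_j^n)(\theta_j^{n+1}-\theta_j^n)$, up to an error of $2W\kappa^2$. Hence $E_j^n-E_j^0$ is the sum of a martingale of variance at most $2T_0W^2\kappa$ and a term of size at most $2T_0W(\zeta+2\kappa)\le\frac14$. By Doob's inequality, all $M$ martingales stay below $\frac12$ in absolute value, except with probability $8MT_0W^2\kappa\le\varepsilon/16$. On this event the process is never stopped.

Put $\rho=4M/H$, so that $2T_0\rho+1\le H/2$ and $\rho\le\gamma/4$.

*Coordinates outside $G$.* As long as $p_j\le4/H$ for all $j\notin G$, a sample $z$ lies inside $G$ with probability at least $1-\rho$. Then $\partial_jF\le\rho$ for $j\notin G$, and $\partial_jF\ge-\rho$ for $j\in G$. For $j\notin G$ this gives
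$$\Psi(\theta_j^n)\le-H+2T_0\rho+1\le-H/2,$$
and so $p_j^n\le4/H$. By induction on $n$, this holds throughout.

*Coordinates in $G$.* Let $n_0=\lceil4H/(\gamma\kappa)\rceil$. We claim that the $i$-th element $j$ of $G$ has $\Psi(\theta_j^n)\ge H/2$, and hence $p_j^n\ge1-4/H$, for all $n\ge in_0$. Assume this for the earlier elements. From step $(i-1)n_0$ on, a sample lies inside $G$ and contains all of them with probability at least $1-\rho$. So $\partial_jF\ge\gamma-2\rho\ge\gamma/2$, and for $n\ge in_0$,
$$\Psi(\theta_j^n)\ge-H+\kappa n_0\gamma/2-2T_0\rho-1\ge H/2.$$
Finally, $Mn_0\le T_0/\kappa\le N$. ∎

### A.4 Pre-training and post-training

An *interpreter* is a Boolean circuit $I(x,c,z)$ that outputs an answer. Here $z\in\{0,1\}^M$ is the plan, and $c\in\{0,1\}^C$ consists of independent coins. The coin $c_1$ equals $1$ with probability $\varepsilon/4$, and the others are fair. For a given task, let $F(z)$ be the value of the policy $x\mapsto I(x,c,z)$.

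**Proposition 1.** *From $I,\gamma,\varepsilon$ one can construct a plain model, a corpus, and numbers $T,\eta_0$. The model size, the number of pre-training steps, $T$ and $1/\eta_0$ are at most $\mathrm{poly}(|I|,1/\gamma,1/\varepsilon)$. Consider any task for which $F$ has a $\gamma$-ladder $G$, and any $\eta\le\eta_0$. After pre-training and $\lceil T/\eta\rceil$ steps of RL, with or without a baseline, the following hold with probability at least $1-\varepsilon/4$, simultaneously for all prompts $x$.*

1. *The sampled answer is within total variation $\varepsilon/4$ of $I(x,c,G)$.*
2. *The greedy answer is $I(x,c,G)$ for some $c$ with $c_1=0$.*

*Proof.* **The corpus.** Rewrite $I$ with NAND gates so that every input and gate feeds at most two gates and the outputs are computed last. Inserting double negations achieves this at polynomial cost. Set
$$J=1+d+C+M,\qquad K=\left\lceil\frac{24J^2T_0}\zeta\right\rceil,\qquad T=\frac{T_0}{K+1},\qquad\eta_0=\frac{\kappa_0}{K+1}.$$

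A response consists of the four blocks below, in this order. Let $L$ be its length, and put $\Lambda=d+L$ and $\beta=\ln(12\Lambda^2/\zeta)$. The table defines a plain model $w^\star$.

| Block | Tokens | Logit under $w^\star$ |
|---|---|---|
| coins | $C$ | the log-odds of the coin |
| fillers | $K$ | $\beta$ |
| plan | $M$ | $\theta^\star$ |
| gates | one per gate | $\beta(3-2a-2a')$, where $a,a'$ are the gate's inputs |

The corpus has $x$ uniform and $y\sim\pi_{w^\star}(\cdot\mid x)$. All logits lie in $[-3\beta,3\beta]$, because $e^\beta\ge W\ge\max\{e^{|\theta^\star|},4/\varepsilon\}$.

**Pre-training.** RL will produce plans that essentially never occur in the corpus, so we need to recover $w^\star$ itself. The occasional errors in the corpus make this possible.

Flipping one bit of $(x,y)$ changes at most three factors of its probability: its own, and those of two gates. So, conditionally on all other bits, each bit takes both values with probability at least $p_0=\sigma(-3\beta)^3/2$.

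Let $X=\langle v,(1,x,y_{<t})\rangle$ for a vector $v$. Conditioning on all bits but one gives $\mathbb EX^2\ge p_0v_k^2/2$ for each non-constant coordinate $k$. The constant coordinate satisfies $|v_0|\le(\mathbb EX^2)^{1/2}+\sum_{k\ge1}|v_k|$. Hence
$$\|v\|\le\big(1+2\Lambda\sqrt{2/p_0}\big)(\mathbb EX^2)^{1/2}.$$

Within distance $1/S$ of $w^\star$, every logit has $\sigma'\ge e^{-3\beta-1}/4$. The population loss is therefore $\mu$-strongly convex on this ball, with $1/\mu=\mathrm{poly}(\Lambda,e^\beta)$. It is convex everywhere and minimized at $w^\star$. So, with $r_0=\zeta/(12JS)$, its excess is at least $\mu r_0^2/2$ whenever $\|w-w^\star\|\ge r_0$. By (F2) and Markov's inequality, polynomially many steps return weights $w_0$ with
$$\|w_0-w^\star\|_1\le\frac{\zeta}{12J},\tag7$$
except with probability $\varepsilon/8$. We condition on (7).

**Post-training preserves the interpreter.** We have $\eta N\le2T$, and a step moves each weight by at most $\eta$. Put
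$$u=\frac{\zeta}{12J}+2TJ\le\frac{\zeta}{6J}.$$
A coin token has at most $J$ weights, so its logit always stays within $u$ of that under $w^\star$.

Call the filler and gate tokens *rigid*. Their intended values are $1$ and the NAND of their inputs, respectively. Let $\nu$ be the first step at which the rigid weights are at total $\ell_1$ distance more than $1$ from $w^\star$.

Before $\nu$, each rigid token deviates from its intended value with probability at most $3e^{-\beta}$, in every context. Its residual $|y_t-\sigma(\cdot)|$ then has mean at most $6e^{-\beta}$. The expected $\ell_1$ movement of the rigid weights up to step $\min\{\nu,N\}$ is thus at most $12T\Lambda^2e^{-\beta}=T\zeta$. By Markov's inequality,
$$\mathbb P[\nu\le N]\le2T\zeta\le\varepsilon/16.$$

**Post-training learns the plan.** For plan token $j$, let $\theta_j$ be its bias plus the sum of its weights on the fillers. By (7), $|\theta_j^0-\theta^\star|\le\zeta$. When all fillers equal $1$, the token's logit is within $u$ of $\theta_j$. A step changes $\theta_j$ by
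$$\eta\,(r-b)\big(z_j-\sigma(\text{logit})\big)\big(1+\#\{\text{fillers equal to }1\}\big),$$
which has magnitude at most $\kappa=(K+1)\eta\le\kappa_0$.

Consider the *ideal* rollout on the same prompt. Its coins have their intended law, its rigid tokens take their intended values, and its plan bits are independent with means $p_j=\sigma(\theta_j)$. Before $\nu$, the real and ideal rollouts can be coupled to agree, except with probability
$$Ju+3\Lambda e^{-\beta}\le5\zeta/12.$$

In the ideal rollout the plan is independent of the prompt and the baseline, so
$$\mathbb E[(r-b)(z_j-p_j)]=\sigma'(\theta_j)\,\partial_jF(p).$$
The real drift of $\theta_j$ differs from $\kappa$ times this quantity by at most $\kappa(u+5\zeta/6)\le\kappa\zeta$.

Continue $\theta$ with ideal increments from step $\nu$ on, and apply Lemma 1. Except with probability $\varepsilon/8$, we have $\nu>N$ and every $p_j^N$ is within $4/H$ of $\mathbf 1\{j\in G\}$.

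The coupling holds on every prompt. The sampled answer is therefore within total variation $\zeta+4M/H\le\varepsilon/4$ of $I(x,c,G)$. Greedy decoding chooses $c_1=0$, the plan $G$, and the intended value of every rigid token. ∎

### A.5 End-to-end upper bounds

**Proof of Theorem 1(2).** The plan has two tokens for each key bit, one claiming $0$ and one claiming $1$. The bit is *stated* if exactly one of them is on. Write $\hat s$ for the stated values, with $\hat s_0=0$.

On prompt $(i,j,u,v,v')$, the interpreter guesses at random unless $\hat s_i[j]$ and all of $\hat s_{i-1}$ are stated. In that case it answers $\hat s_i[j]+\langle\hat s_{i-1},u\rangle$, and adds $\langle\hat s_Q,v\rangle\langle\hat s_Q,v'\rangle$ if all of $\hat s_Q$ is stated.

By orthogonality of parities,
$$F=\frac12+\frac{AB}{2Qd}.$$
Here $A$ counts correct minus incorrect stated bits, over the levels whose preceding key is completely and correctly stated. The factor $B$ is the correlation between the true product term and the one used. It equals $1$ if $\hat s_Q$ is complete and correct. It equals a constant $B_0\in\{\frac12,1\}$ if $\hat s_Q$ is incomplete, and it lies in $\{\frac14,\frac12\}$ if $\hat s_Q$ is complete and wrong.

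Let $G$ be the set of true claims, ordered by level. For $z\subseteq G$ we have $A\ge0$. Adding a false claim increases neither $A$ nor $B$. Adding a true claim decreases neither, and it increases $A$ if all earlier claims are present. So $G$ is a $1/(4Qd)$-ladder, and $I(x,c,G)=f_s(x)$.

Apply Proposition 1. Since $\eta\sqrt N\le\sqrt{2T\eta}$, an inverse-polynomial $\eta$ also satisfies (3). ∎

**Proof of Theorem 2.** Let $\mathcal A$ make $q$ queries of tolerance $\tau$. Lowering the tolerance cannot lower $\mathrm{val}(\mathcal A)$. We may therefore assume that $\tau\le\varepsilon/8$ and that $\varepsilon$, $\tau$ and $q+1$ are powers of two. For $t\in[0,1]$, write $t\cdot h$ for the policy that plays $h$ with probability $t$ and $\bot$ otherwise.

**A reference policy.** For part 1 we may assume $\mathrm{val}(\mathcal A)\ge\varepsilon$. Let $h_{\rm ref}$ run $\mathcal A$ with fresh coins, reply $0$ to every query, and play one of the resulting $q+1$ policies uniformly at random.

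Consider the valid oracle that replies $0$ whenever the value is at most $\tau$, and is exact otherwise. If all $q+1$ policies above have value at most $\tau$, then $\mathcal A$ produces the same run against this oracle, and its output has value at most $\tau$. So with probability at least $\varepsilon-\tau\ge\varepsilon/2$, one of them has value above $\tau$. Thus
$$V(h_{\rm ref})\ge v_0:=\frac{\varepsilon\tau}{2(q+1)}.$$
Put $\lambda=v_0/V(h_{\rm ref})\in[v_0,1]$. For labeled tasks we instead let $h_{\rm ref}$ guess at random and set $v_0=\frac12$, so that $\lambda=1$ is known.

**From values to comparisons.** Let $\alpha=\tau v_0/2$ and $P=8(q+1)/(\alpha\varepsilon)$. To estimate $\lambda V(h)$, draw a fresh shift $\xi$ uniformly from $\{0,1/P,\dots,1-1/P\}$. For each threshold $t=(k+\xi)\alpha$ with $0\le k<1/\alpha$, compare the values of $v_0\cdot h$ and $t\cdot h_{\rm ref}$. Their difference is
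$$V(h_{\rm ref})\,(\lambda V(h)-t).$$
Hence $\alpha$ times the number of strict wins of $v_0\cdot h$ is within $\alpha$ of $\lambda V(h)$.

The possible thresholds form a grid of spacing $\alpha/P$, and at most one of them is closer than $\alpha/(2P)$ to $\lambda V(h)$. So, except with probability $1/P$, every one of these comparisons has a gap of at least $\gamma_0=v_0\alpha/(2P)$.

Now run $\mathcal A$ once for each multiple $\lambda'$ of $\alpha$ in $[v_0,1]$, replying to each query with its estimate divided by $\lambda'$. Each run is clocked and padded to $q$ queries, and malformed policies are treated as $\bot$. For the $\lambda'$ nearest to $\lambda$, all replies have error at most $2\alpha/v_0=\tau$, so that run faces a valid oracle. Finally, estimate $\lambda V$ for every output and keep the best. This loses at most $2\alpha/\lambda\le\tau$. For labeled tasks, use only the run with $\lambda'=1$.

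There are at most $(q+1)/\alpha$ estimates, so all gaps are at least $\gamma_0$ except with probability $\varepsilon/8$.

Let the seed of the corpus consist of the shifts and the coins of these runs. Given the seed, the procedure is a decision tree of polynomial depth $U$. A string $\omega$ of earlier outcomes determines the next pair $(h_\omega^0,h_\omega^1)$ to be compared, and a full string determines the output $h_\omega$. One polynomial-size circuit evaluates all these policies. Let $\omega^\star$ be the true path, on which each bit names the better policy.

**The interpreter.** The plan has four tokens for each level $i\in[U]$, two voting for $1$ and two voting for $0$. Let $a_i\in\{-2,\dots,2\}$ be the votes for $1$ minus the votes for $0$. Level $i$ is *decided* if $|a_i|=2$, and $\omega_i$ is then the winner. Level $i$ is *open* if all earlier levels are decided.

- If $c_1=1$, choose $i\in[U]$ uniformly. If level $i$ is open, play $h^1_{\omega_{<i}}$ with probability $(2+a_i)/4$ and $h^0_{\omega_{<i}}$ otherwise. If it is not open, answer $\bot$.
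- If $c_1=0$, play $h_\omega$ if all levels are decided, and answer $\bot$ otherwise.

Let $G$ consist of the $2U$ votes for $\omega^\star$, ordered by level, and let $z\subseteq G$. All decided levels then agree with $\omega^\star$. Adding a vote at a level that is not open changes nothing. At an open level there are two cases.

- A vote in $G$ raises that level's contribution to $F$ by at least $\gamma=\varepsilon\gamma_0/(16U)$. The level was undecided before. So the later levels and the branch $c_1=0$ contributed zero, and they can only gain.
- A vote outside $G$ lowers that level's contribution. It also leaves the level undecided, because it is the only wrong vote. So the later levels and the branch $c_1=0$ contribute zero afterwards.

Thus $G$ is a $\gamma$-ladder. On every prompt, $I(x,c,G)$ is within total variation $\varepsilon/4$ of $h_{\omega^\star}(x)$, and it plays $h_{\omega^\star}$ whenever $c_1=0$.

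By Proposition 1, except with probability $\varepsilon/8+\varepsilon/4$, the trained model is within total variation $\varepsilon/2$ of $h_{\omega^\star}$ on every prompt, and its greedy answer is an output of $h_{\omega^\star}$. This proves part 2. Part 1 follows because $\mathbb E\,V(h_{\omega^\star})\ge\mathrm{val}(\mathcal A)-\varepsilon/8$. ∎

### A.6 Why can post-training do no more?

Fix a task and a run of (2) satisfying (3). Let
$$\Phi_n(w)=\mathbb E\big[V(\pi_{w_N})\mid w_n=w\big],\qquad\rho=\frac1{8S\sqrt N}.$$

**Lemma 2.** *For every $n\le N$ and every real $w$, the function $\Phi_n$ extends holomorphically to the ball $\{w+\delta:\delta\in\mathbb C^D,\ \|\delta\|\le\rho\}$, with modulus at most $2$.*

*Proof.* We have $|\sigma(z)|\le1$ when $|\operatorname{Im}z|\le\pi/2$. Also $(\log\sigma)'(z)=\sigma(-z)$ and $\sigma''(z)=\sigma(z)\sigma(-z)(\sigma(-z)-\sigma(z))$. So for real $a$ and $|z|\le1$,
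$$|\log\sigma(a+z)-\log\sigma(a)|\le|z|,\qquad|\sigma(a+z)-\sigma(a)-\sigma'(a)z|\le|z|^2.\tag8$$

Fix the prompts, responses and rewards of steps $n,\dots,N-1$. Apply (2) with these data to $w$ and to $w+\delta$, obtaining $w_k$ and $w_k+\delta_k$. As long as $\|\delta_k\|\le2\rho$, (8) gives
$$\big\|\delta_{k+1}-(\mathrm{Id}-\eta r_kA_k)\delta_k\big\|\le\eta S^3\|\delta_k\|^2,$$
where $A_k$ is the Hessian of $-\log\pi_w(y_k\mid x_k)$ at $w_k$. This matrix is real and positive semidefinite, with norm at most $S^2$. Since $r_k\ge0$, we get $\|\mathrm{Id}-\eta r_kA_k\|\le1$. By (3), $4N\eta S^3\rho^2\le\rho$. Induction now shows that $\|\delta_k\|\le2\rho$ for all $k$.

Let $Z_k=\pi_{w_k+\delta_k}(y_k\mid x_k)/\pi_{w_k}(y_k\mid x_k)$. For real $\delta$, a change of measure gives
$$\Phi_n(w+\delta)=\mathbb E\Big[V(\pi_{w_N+\delta_N})\prod_{k=n}^{N-1}Z_k\Big],$$
where the expectation is over the run started at $w$. The right side is a finite sum of holomorphic functions of $\delta$, and it defines the extension.

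By (8), $|\log Z_k|\le2\rho S=1/(4\sqrt N)$, so $|Z_k-1|\le0.3/\sqrt N$. The identity $\sigma(z)+\sigma(-z)=1$ holds for complex $z$, and $\delta_k$ is determined by the past. Hence $Z_k$ has conditional mean $1$, and
$$\mathbb E_k|Z_k|^2=1+\mathbb E_k|Z_k-1|^2\le1+0.09/N.$$
It follows that $\mathbb E\prod_k|Z_k|\le e^{0.045}$. The same bound on likelihood ratios gives $|V(\pi_{w_N+\delta_N})|\le e^{1/4}$. The product is less than $2$. ∎

Put $\Gamma=4S^2$ and $\kappa=32S^5\eta\sqrt N\le1/(2S)$. For a multi-index $\alpha\ne0$, let
$$m_\alpha(w)=\mathbb E\big[r\,(g_w(x,y)/\Gamma)^\alpha\big],\qquad y\sim\pi_w(\cdot\mid x).$$
Since $r\in\{0,1\}$, these are the moments of the normalized update $rg_w/\Gamma$.

**Lemma 3.** *Let $\hat w_0=w_0$ and $\hat w_{n+1}=\hat w_n+\eta\hat g_n$, where $\|\hat g_n\|_\infty\le\Gamma$. Suppose that, conditionally on the past,*
$$\big|\mathbb E(\hat g_n/\Gamma)^\alpha-m_\alpha(\hat w_n)\big|\le\tau'\qquad\text{whenever }1\le|\alpha|\le k.$$
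*Then $\big|\mathbb E\,V(\pi_{\hat w_N})-\mathbb E\,V(\pi_{w_N})\big|\le N(2\tau'+8\kappa^{k+1})$.*

*Proof.* The difference of the two expectations equals
$$\sum_{n<N}\mathbb E\big[\Phi_{n+1}(\hat w_n+\eta\hat g_n)-\Phi_n(\hat w_n)\big].$$
Here $\Phi_n(\hat w_n)$ is the mean of $\Phi_{n+1}(\hat w_n+\eta rg_{\hat w_n})$ over one true step.

Expand $\Phi_{n+1}(\hat w_n+\delta)=\sum_\alpha c_\alpha\delta^\alpha$. The ball of Lemma 2 contains the polydisc of radius $\rho/\sqrt D$, so Cauchy's estimate gives $|c_\alpha|\le2(\sqrt D/\rho)^{|\alpha|}$. There are at most $D^j$ multi-indices of degree $j$. Therefore
$$\sum_{|\alpha|=j}|c_\alpha|(\eta\Gamma)^j\le2\big(D^{3/2}\eta\Gamma/\rho\big)^j\le2\kappa^j.$$

The normalized moments of the two steps differ by at most $\tau'$ up to degree $k$, and by at most $2$ beyond it. Each term of the sum is thus at most
$$2\tau'\sum_{j\ge1}\kappa^j+4\sum_{j>k}\kappa^j\le2\tau'+8\kappa^{k+1}$$
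in absolute value. ∎

**Proof of Theorem 3.** Let $h^\pm$ sample $y\sim\pi_w(\cdot\mid x)$ and submit its answer with probability $\max\{0,\pm(g_w(x,y)/\Gamma)^\alpha\}$, and submit $\bot$ otherwise. Then
$$m_\alpha(w)=V(h^+)-V(h^-).$$
So two queries of tolerance $\tau$ estimate a moment to within $2\tau$.

*Part 1.* Let $k\ge0$ be minimal with $(2S)^{k+1}\ge16N/\varepsilon$. There are at most $(D+1)^k\le(2S)^k\le16N/\varepsilon$ moments of degree at most $k$. At each step, estimate all of them at $\hat w_n$, using $\tau=\varepsilon/(16N)$.

Draw $\hat g_n$ from any distribution on $[-\Gamma,\Gamma]^D$ whose normalized moments are within $2\tau$ of the estimates. The true step shows that such a distribution exists. Lemma 3 with $\tau'=4\tau$ bounds the error by $\varepsilon/2+\varepsilon/2$. The total number of queries is at most $32N^2/\varepsilon$.

*Part 2.* Take $k=2$, and estimate the mean and covariance of $rg_{\hat w_n}$. Project the estimated covariance onto the positive semidefinite cone, which does not increase its Frobenius error. Call the results $\mu$ and $\Sigma$, and set
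$$\hat g_n=\mu+\Sigma^{1/2}\xi,\qquad\xi\text{ uniform in }\{\pm1\}^D.$$
Coordinate $i$ has magnitude at most $|\mu_i|+\sqrt{D\Sigma_{ii}}\le2S+2S^{3/2}<\Gamma$. Inverse-polynomial tolerance and precision give $\tau'\le\varepsilon/(4N)$. Lemma 3 then bounds the error by $\varepsilon/2+8N\kappa^3\le\varepsilon$. ∎

For Remark 3, the response at a fine-tuning step does not depend on the weights. Lemma 2 holds with $Z_k=1$ at such a step, and with $r_k$ indicating that the example is kept. Each moment of the step is the mean of a $[-1,1]$-valued function of the prompt and label. By Section 2, it is twice the difference of two values, so halving the tolerance suffices.

### A.7 Proofs of the corollaries

**Corollary 1.** Theorem 2 gives (1)⇒(2), and (2)⇒(3) is immediate. Assume (3). For $\eta\le1$ we have $N\le(T+1)/\eta$, so
$$\eta\sqrt N\le\sqrt{(T+1)\eta},\qquad\eta^3N^{5/2}\le(T+1)^{5/2}\sqrt\eta.$$
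An inverse-polynomial $\eta\le\eta_0$ therefore satisfies both conditions of Theorem 3(2). The reward-query algorithm constructs the base model and runs the simulation. ∎

**Corollary 2.** The recipe runs in polynomial time given the labeled pool, which proves one direction.

For the other, let the PAC learner use $m$ examples. RL on the pool is RL on the labeled task defined by its empirical distribution. On that task, a reward query of tolerance $1/(8m)$ determines exactly how many labeled examples begin with a given prefix. Extending the nonempty prefixes one bit at a time recovers the pool with $O(md)$ queries. Let $\mathcal A$ do this, order the examples at random, and run the PAC learner.

By Theorem 2(2), the trained model agrees with the learner's hypothesis up to $\varepsilon$ on every prompt, including those outside the pool. As before, $\eta$ can be chosen to satisfy (3). ∎

**Corollary 3.** We use the standard statistical query argument (Kearns, 1998). The value of a policy $h$ is
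$$\tfrac12\mathbb P[h(x)\ne\bot]+\tfrac12\hat h(s),$$
where $\hat h$ is the Fourier transform of $x\mapsto\mathbb P[h(x)=0]-\mathbb P[h(x)=1]$. By Parseval's identity, the first term alone is a valid reply for all but $1/(4\tau^2)$ choices of $s$.

Run the simulator of Theorem 3(1) and Remark 3 against the oracle that gives this reply whenever it is valid. It makes $O(N^2/\varepsilon)$ queries of tolerance $\Omega(\varepsilon/N)$. So, except with probability $O(N^4\varepsilon^{-3}2^{-d})$, its output coincides with a policy that is independent of $s$. Such a policy has expected value at most $\frac12+2^{-d/2}$. Taking $\varepsilon=N2^{-d/4}$ proves the bound, which is trivial if this number is at least $1$.

The second claim follows from Corollary 2 and Gaussian elimination. ∎
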